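\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bxi}{\bm{\xi}}

\begin{document}

\title{A Short Proof of Transfer Stability for Differential Stochastic Variational Inequalities with History-Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Chen, Guo, Guo and Wang studied a projected differential equation coupled with a strongly monotone, history-dependent stochastic variational inequality. For Lipschitz data with suitably integrable moduli, continuous exogenous paths, and uniformly bounded Hausdorff--Lipschitz feasible sets, they bounded the distance between a source and a target trajectory by a constant times $\|\x_0^\alpha-\x_0^\beta\|+W_1+W_1^{1/2}$. Here $W_1$ is the Wasserstein distance between the path laws. We give a short, self-contained proof: in each of the two stages, we insert the source solution into the target problem and estimate the residual. Our constant is independent of both laws and both initial states whenever the constant in the original proof is finite. If instead the source law has a finite first moment, we obtain a constant independent of the target, even for unbounded operators. An example shows that such a constant need not exist when both conditions fail. The same two residual estimates give well-posedness and almost sure convergence of the sample average approximation, with no compact state set and no uniform law of large numbers.
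\end{abstract}

\section{Introduction}

\paragraph{Motivating example in health monitoring.}
In the application studied by Chen, Guo, Guo and Wang \cite{CGGW}, a patient's health score is driven by a response fitted to all sensor readings received so far. Fitting is expensive, so computations made for a known patient, the \emph{source}, are reused for a new one, the \emph{target}. The main theorem of \cite{CGGW} supports this practice by showing that nearby initial states and nearby data laws produce nearby trajectories. The application also suggests a way to prove it. Since the source solution is the known object, one can ask how nearly it solves the target problem.

\paragraph{DSVI.}
Let $\T=[0,T]$, let $\X\subseteq\R^n$ be nonempty, closed and convex, and let $\Xi\subseteq\R^\ell$ be a Borel set. The data are continuous mappings $R,F$ with values in $\R^m$ and $\Phi$ with values in $\R^n$, all defined on $\R_+\times\Xi\times\R^n\times\R^m$, together with nonempty closed convex subsets $\Y(t,\xi)$ of one compact set $\overline\Y\subset\R^m$. For a path $\gamma$, that is, a Borel mapping $\T\to\Xi$, put
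\[
\Psi(t,\gamma,\x,\y):=\int_0^tR(s,\gamma_s,\x,\y)\,ds+F(t,\gamma_t,\x,\y).
\]
The second stage is the variational inequality (VI)
\begin{equation}\label{eq:VI}
\y\in\Y(t,\gamma_t),\qquad
\langle\Psi(t,\gamma,\x,\y),\z-\y\rangle\ge0\quad\forall\,\z\in\Y(t,\gamma_t),
\end{equation}
which involves $\gamma$ only up to time $t$. Let $\bxi$ be a jointly measurable $\Xi$-valued process on a complete probability space $(\Omega,\mathcal F,\mathbb P)$; this includes the progressively measurable processes of \cite{CGGW}. The differential stochastic variational inequality (DSVI) asks for an absolutely continuous $x$ and a random response $y$ such that
\begin{equation}\label{eq:DSVI}
\begin{cases}
\dot x(t)=\Pi_\X\bigl(x(t)-\E[\Phi(t,\bxi_t,x(t),y(t))]\bigr)-x(t)&\text{for a.e. }t\in\T,\\
y(t)\text{ solves \eqref{eq:VI} with }(\gamma,\x)=(\bxi,x(t))&\text{a.s., for each }t\in\T,\\
x(0)=\x_0\in\X.
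\end{cases}
\end{equation}

\paragraph{Well-definedness of the DSVI.}
Deterministic systems of this kind were studied systematically by Pang and Stewart \cite{PS}, and stochastic ones without memory in \cite{CGW,CS}. For \eqref{eq:DSVI}, well-posedness is \cite[Theorem~2]{CGGW}. Its proof combines an existence theorem for VIs, a gap function and a measurability theorem for marginal functions, and the Carath\'eodory existence theorem. Convergence of the sample average approximation (SAA) for compact $\X$ is \cite[Theorem~4]{CGGW}. It is proved by bracketing, the Glivenko--Cantelli theorem, truncation and Gronwall's inequality.

\paragraph{Stability of the DSVI.}
For a source $\alpha$ and a target $\beta$ with continuous paths and path laws $\mu^\alpha,\mu^\beta$, \cite[Theorem~6]{CGGW} states that
\begin{equation}\label{eq:goal}
\|x^\alpha-x^\beta\|_\infty\le C_T\Bigl(\|\x_0^\alpha-\x_0^\beta\|+W_1(\mu^\alpha,\mu^\beta)+W_1(\mu^\alpha,\mu^\beta)^{1/2}\Bigr).
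\end{equation}
Its hypotheses are Assumption~\ref{ass} and the Hausdorff--Lipschitz condition \eqref{eq:H} below. On top of the well-posedness theory, its proof uses a second sensitivity lemma for \eqref{eq:VI}, a comparison of the two vector fields over all of $\X$, and Gronwall's inequality. The constant it produces involves the supremum of $\|\Psi\|$ and is finite exactly under condition \eqref{eq:M} below. We know of no other proof; the later papers \cite{CGL,SZH} concern different models.

\paragraph{Transfer by testing the source solution.}
We use one residual estimate for each stage, and evaluate both at the source solution only. No supremum over states or paths is then needed. The individual devices are classical. Solving a VI by projected iteration goes back at least to Lions and Stampacchia \cite{LS}. Our second-stage estimate is of the type introduced by Falk \cite{Falk} for finite elements; see \cite{BSS} for a version with perturbed operators. The exponent $1/2$ for moving sets is known from \cite{Daniel,Yen}. Summing the Lipschitz constants of Picard iterates is Weissinger's argument \cite{Weissinger}, and averaging along the limit trajectory is familiar from propagation of chaos \cite{Sznitman}. From \cite{CGGW} we keep the choice of two nearby feasible test points, the convexity argument for $x(t)\in\X$, and the integration against a coupling. Our contribution is the shorter route that these devices give together.

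In summary, under Assumption~\ref{ass}, this paper
\begin{itemize}[leftmargin=17pt]
\item obtains the dependence of the response on state and path from a single inequality, and obtains existence, uniqueness, feasibility and a perturbation bound for the trajectory from a single Picard series;
\item deduces SAA convergence from the ordinary strong law of large numbers, for any closed convex $\X$; and
\item proves \eqref{eq:goal}, for continuous paths and under \eqref{eq:H}, with a uniform constant whenever that of \cite{CGGW} is finite, and with a target-independent constant whenever the source law has a finite first moment.
\end{itemize}
No result of \cite{CGGW} is used. Beyond the contraction principle and elementary measure and probability theory, we quote only the measurability of projections, stated as (P) below.

\paragraph{Organization of the paper.}
Section~\ref{sec:wp} contains the two estimates and well-posedness. Section~\ref{sec:saa} treats the SAA and is not needed afterwards. The stability theorem is proved in Section~\ref{sec:transfer}, and Section~\ref{sec:conclusion} gives closing comments.

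\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the supremum and $L^1$ norms on $\T$. The projection onto $K$ is $\Pi_K$, the Hausdorff distance is $d_H$, and $M_Y:=\max_{\y\in\overline\Y}\|\y\|$. Measurability on $\T\times\Omega$ refers to the product $\sigma$-algebra completed for $dt\otimes\mathbb P$. In integrals, $0\cdot\infty=0$.

\section{Well-Posedness and Two Residual Estimates}\label{sec:wp}

The following conditions, in force throughout, are the hypotheses of \cite[Theorem~2]{CGGW}, regrouped.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}[leftmargin=2.8em]
\item[\textup{(A1)}] For each $t\in\T$, the mappings $R,F,\Phi$ are Lipschitz in $(\xi,\x,\y)$ with respect to the sum of the three Euclidean distances. Their moduli $\ell_R,\ell_F,\ell_\Phi$ belong to $L^1(\T;\R_+)$.
\item[\textup{(A2)}] As functions of $\y$, $R$ is monotone and $F$ is strongly monotone with a fixed modulus $m_F>0$.
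\item[\textup{(A3)}] For each compact $\mathcal K\subset\R^n$, $\|R(t,\cdot)\|$ is bounded on $\Xi\times\mathcal K\times\overline\Y$ by an integrable function of $t$. Also $\int_0^T\E\|\Phi(t,\bxi_t,0,0)\|\,dt<\infty$.
\item[\textup{(A4)}] The mapping $(t,\omega)\mapsto\Y(t,\bxi_t(\omega))$ has a measurable graph, and $\ell_\Phi\kappa$ is integrable, where $\kappa(t):=m_F^{-1}\bigl(\ell_F(t)+\int_0^t\ell_R(s)\,ds\bigr)$.
\end{itemize}
\end{assumption}

Thus $\Psi$ is well defined, is strongly monotone in $\y$ with modulus $m_F$, and satisfies
\begin{equation}\label{eq:Lip}
\|\Psi(t,\gamma,\x,\y)-\Psi(t,\gamma',\x',\y')\|\le m_F\kappa(t)\bigl(\|\gamma-\gamma'\|_\infty+\|\x-\x'\|+\|\y-\y'\|\bigr).
\end{equation}
These two properties force $\kappa\ge1$. We set
\[
L:=\ell_\Phi(1+\kappa)\in L^1(\T;\R_+),\qquad C_0:=e^{T+\|L\|_1}.
\]
We use the following standard fact \cite[Theorem~8.1.4 and Corollary~8.2.13]{AF}.
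\begin{itemize}[leftmargin=2.8em]
\item[(P)] On a complete finite measure space, let $K$ be a set-valued mapping with a measurable graph and nonempty closed convex values in $\R^m$. If $v$ is a measurable $\R^m$-valued function, then so is $\Pi_K(v)$.
\end{itemize}

The first estimate concerns the second stage.

\begin{lemma}\label{lem:VI}
The VI \eqref{eq:VI} has a unique solution $\y(t,\gamma,\x)$, and $\y(t,\bxi(\omega),\x)$ is measurable in $(t,\omega)$ for each $\x$. Put $\p(t,\gamma,\x):=\Psi(t,\gamma,\x,\y(t,\gamma,\x))$. Then
\begin{equation}\label{eq:y}
\|\y(t,\gamma,\x)-\y(t,\gamma',\x')\|\le h+\kappa(t)\delta+\sqrt{2h\|\p(t,\gamma,\x)\|/m_F},
\end{equation}
where $h:=d_H(\Y(t,\gamma_t),\Y(t,\gamma'_t))$ and $\delta:=\|\gamma-\gamma'\|_\infty+\|\x-\x'\|+h$.
\end{lemma}

\begin{proof}
Write $K=\Y(t,\gamma_t)$, $A=\Psi(t,\gamma,\x,\cdot)$ and $\kappa=\kappa(t)$. The solutions of \eqref{eq:VI} are the fixed points of $Q(\y):=\Pi_K\bigl(\y-A(\y)/(m_F\kappa^2)\bigr)$. Since $\Pi_K$ is nonexpansive, expanding the square gives $\|Q(\y)-Q(\z)\|^2\le(1-\kappa^{-2})\|\y-\z\|^2$. Hence there is exactly one solution, namely $\lim_kQ^k(0)$. For $\gamma=\bxi(\omega)$, the vector $A(\y)$ is measurable in $(t,\omega)$ and continuous in $\y$. By (P), each $Q^k(0)$ is measurable, and so is the limit.

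Now let $\y$ be the solution, let $\p=A(\y)$, and let $K',A',\y'$ correspond to $(\gamma',\x')$. Choose $\z\in K'$ within distance $h$ of $\y$, and $\z'\in K$ within distance $h$ of $\y'$. The VI for $\y$ gives $\langle\p,\y-\z'\rangle\le0$, so
\[
\langle\p,\z-\y'\rangle\le\langle\p,\z-\y\rangle+\langle\p,\z'-\y'\rangle\le2h\|\p\|.
\]
Let $r=\|\z-\y'\|$. Strong monotonicity, the VI for $\y'$, and \eqref{eq:Lip} give
\[
m_Fr^2\le\langle A'(\z),\z-\y'\rangle=\langle A'(\z)-A(\y),\z-\y'\rangle+\langle\p,\z-\y'\rangle\le m_F\kappa\delta r+2h\|\p\|.
\]
Thus $r(r-\kappa\delta)\le2h\|\p\|/m_F$, whence $r\le\kappa\delta+\sqrt{2h\|\p\|/m_F}$. Finally, $\|\y-\y'\|\le h+r$.
\end{proof}

Put $G(t,\gamma,\x):=\Phi(t,\gamma_t,\x,\y(t,\gamma,\x))$. By (A1) and \eqref{eq:y},
\begin{equation}\label{eq:G}
\|G(t,\gamma,\x)-G(t,\gamma',\x')\|\le L(t)\delta+\ell_\Phi(t)\sqrt{2h\|\p(t,\gamma,\x)\|/m_F}.
\end{equation}
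If $\gamma=\gamma'$, then $h=0$. So $\y$ and $G$ are Lipschitz in $\x$, with moduli $\kappa(t)$ and $L(t)$. In particular, $\y$, $\p$ and $G$ remain measurable in $(t,\omega)$ when evaluated at $(t,\bxi(\omega),u(t))$ with $u$ continuous.

The second estimate concerns the first stage. Call $g:\T\times\R^n\to\R^n$ a \emph{drift} if $g(\cdot,\x)$ is integrable for each $\x$ and $g(t,\cdot)$ is $L(t)$-Lipschitz for a.e.\ $t$.

\begin{lemma}\label{lem:ODE}
For every drift $g$ and every $\x_0\in\X$, the problem
\begin{equation}\label{eq:ODE}
\dot x(t)=\Pi_\X\bigl(x(t)-g(t,x(t))\bigr)-x(t)\quad\text{a.e.},\qquad x(0)=\x_0,
\end{equation}
has a unique absolutely continuous solution $x$, and $x$ takes values in $\X$. If $\tilde x$ is the solution for another such pair $(\tilde g,\tilde\x_0)$, then
\begin{equation}\label{eq:x}
\|x-\tilde x\|_\infty\le C_0\Bigl(\|\x_0-\tilde\x_0\|+\int_0^T\|g(t,x(t))-\tilde g(t,x(t))\|\,dt\Bigr).
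\end{equation}
\end{lemma}

\begin{proof}
The solutions are the fixed points in $C(\T;\R^n)$ of
\[
(\Gamma u)(t):=e^{-t}\x_0+\int_0^te^{s-t}\,\Pi_\X\bigl(u(s)-g(s,u(s))\bigr)\,ds.
\]
This is an average of points of $\X$ with total weight one, so it lies in $\X$. With $a(t):=t+\int_0^tL(s)\,ds$, we have $\|(\Gamma u-\Gamma v)(t)\|\le\int_0^t\dot a(s)\|u(s)-v(s)\|\,ds$. By induction,
\[
\|(\Gamma^ku-\Gamma^kv)(t)\|\le\frac{a(t)^k}{k!}\|u-v\|_\infty .
\]
Hence $\Gamma$ has at most one fixed point. Taking $v=\Gamma u$ and summing over $k$ shows that $\Gamma^ku$ converges uniformly to a fixed point $x$, and that $\|x-u\|_\infty\le C_0\|\Gamma u-u\|_\infty$ for every $u$. Apply this bound to the mapping $\tilde\Gamma$ of the second pair, with $u=x=\Gamma x$. It gives $\|\tilde x-x\|_\infty\le C_0\|\tilde\Gamma x-\Gamma x\|_\infty$, and \eqref{eq:x} follows because $\Pi_\X$ is nonexpansive.
\end{proof}

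\begin{theorem}\label{thm:wp}
Under Assumption~\ref{ass}, system \eqref{eq:DSVI} has a unique solution for every $\x_0\in\X$. Its state takes values in $\X$, and $y(t)=\y(t,\bxi,x(t))$ a.s.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:int}
\|G(t,\bxi,\x)\|\le\|\Phi(t,\bxi_t,0,0)\|+\ell_\Phi(t)(\|\x\|+M_Y),
\end{equation}
and the right side is $dt\otimes\mathbb P$-integrable. By Fubini's theorem and \eqref{eq:G}, the mean $\bar\Phi(t,\x):=\E\,G(t,\bxi,\x)$ is defined for all $\x$ when $t$ is outside one null set, and it is a drift. By Lemma~\ref{lem:VI}, system \eqref{eq:DSVI} says precisely that $y(t)=\y(t,\bxi,x(t))$ a.s.\ and that $x$ solves \eqref{eq:ODE} with $g=\bar\Phi$. Now apply Lemma~\ref{lem:ODE}.
\end{proof}

\section{Sample Average Approximation of the DSVI}\label{sec:saa}

Draw $\omega_1,\omega_2,\dots$ independently from $\mathbb P$, and put
\[
\bxi^i:=\bxi(\omega_i),\qquad\bar\Phi_N(t,\x):=\frac1N\sum_{i=1}^NG(t,\bxi^i,\x).
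\]
By \eqref{eq:G} and \eqref{eq:int}, every $\bar\Phi_N$ is a drift with probability one. So \eqref{eq:ODE} with $g=\bar\Phi_N$ has a unique solution $x_N$, with values in $\X$. Estimate \eqref{eq:x} involves the sampling error along one deterministic curve only, which is why no uniform law is needed.

\begin{theorem}\label{thm:saa}
Under Assumption~\ref{ass}, let $x$ be the state in Theorem~\ref{thm:wp}. Then $\|x_N-x\|_\infty\to0$ with probability one.
\end{theorem}

\begin{proof}
The processes $Z_i(t):=G(t,\bxi^i,x(t))-\bar\Phi(t,x(t))$ are i.i.d.\ and centered, and $b(t):=\E\|Z_1(t)\|$ is integrable by \eqref{eq:int}. Put
\[
U_N(t):=\Bigl\|\frac1N\sum_{i=1}^NZ_i(t)\Bigr\|,\qquad V_N(t):=\frac1N\sum_{i=1}^N\|Z_i(t)\|.
\]
By the strong law of large numbers and Fubini's theorem, with probability one we have $U_N\to0$ and $V_N\to b$ a.e.\ on $\T$, as well as $\|V_N\|_1\to\|b\|_1$. Fatou's lemma applied to $V_N-U_N\ge0$, as in the generalized dominated convergence theorem, gives $\|b\|_1\le\|b\|_1-\limsup_N\|U_N\|_1$. By \eqref{eq:x}, $\|x-x_N\|_\infty\le C_0\|U_N\|_1\to0$.
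\end{proof}

\section{Transfer Stability in the History-Dependent DSVI Model}\label{sec:transfer}

\subsection{Metric framework}

Let $\Lambda$ be the space of continuous paths with the uniform distance. For $\rho\in\{\alpha,\beta\}$, let $\bxi^\rho$ be a process with continuous paths that satisfies Assumption~\ref{ass}. Let $\mu^\rho$ be its law on $\Lambda$, let $\bar\Phi^\rho$ be its mean drift, and let $x^\rho$ be the state starting from $\x_0^\rho\in\X$. The Wasserstein distance is
\[
W:=W_1(\mu^\alpha,\mu^\beta)=\inf_\pi\int_{\Lambda\times\Lambda}\|\gamma-\gamma'\|_\infty\,\pi(d\gamma,d\gamma'),
\]
where $\pi$ ranges over the couplings of $\mu^\alpha$ and $\mu^\beta$. As in \cite{CGGW}, we assume that for some $L_\Y>0$,
\begin{equation}\label{eq:H}
d_H\bigl(\Y(t,\xi),\Y(t,\xi')\bigr)\le L_\Y\|\xi-\xi'\|\qquad(t\in\T,\ \xi,\xi'\in\Xi).
\end{equation}

\subsection{Dependence of the constant on the two systems}

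The statement of \cite[Theorem~6]{CGGW} does not specify what $C_T$ may depend on. Its proof gives
\[
C_T=e^{2T+\|L\|_1}\max\Bigl\{1,\ \int_0^T\ell_\Phi\Bigl(1+\max\bigl\{\kappa,\sqrt{2L_\Y M_\Psi/m_F}\bigr\}\Bigr)dt\Bigr\},
\]
where $M_\Psi(t)$ is the supremum of $\|\Psi(t,\cdot)\|$ over $\Lambda\times\X\times\overline\Y$. As a supremum of continuous functions, $M_\Psi$ is measurable. This constant is finite if and only if
\begin{equation}\label{eq:M}
\int_0^T\ell_\Phi(t)\sqrt{M_\Psi(t)}\,dt<\infty .
\end{equation}
Condition \eqref{eq:M} is therefore implicit in \cite{CGGW}. The next example, which no proof below uses, shows that it cannot simply be deleted, even when $M_\Psi(t)<\infty$ for every $t$.

\begin{example}\label{ex}
Let $T=1$, $\X=\R$, $\overline\Y=[0,1]^2$ and $\Xi=[0,1]\times\R_+$. For $\xi=(a,q)$, take
\[
R=0,\qquad F=\y-(\varphi(t,q),0),\qquad\Phi=-y_2,\qquad\Y(t,\xi)=\{\theta(a,1):0\le\theta\le1\},
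\]
where $\varphi(t,q)=\min\{(q-1/t)_+,t^{-3}\}$ for $t>0$ and $\varphi(0,q)=0$. The function $\varphi$ is continuous and $1$-Lipschitz in $q$. Assumption~\ref{ass} and \eqref{eq:H} hold for every process, with $m_F=\ell_F=\ell_\Phi=L_\Y=1$, and each $M_\Psi(t)$ is finite. The response is the projection of $(\varphi,0)$ onto the segment, so
\[
\dot x=\E\,y_2,\qquad y_2=\min\{1,\ a\varphi/(1+a^2)\}\ge0.
\]
Start both states at $0$. For $0<\varepsilon\le1/2$, consider the constant paths $\gamma^\varepsilon=(0,2\varepsilon^{-3})$ and $\eta^\varepsilon=(\varepsilon^3,2\varepsilon^{-3})$. Along $\gamma^\varepsilon$ we have $y_2=0$. Along $\eta^\varepsilon$ we have $\varphi=t^{-3}$ and $y_2\ge1/16$ for $t\in[\varepsilon,2\varepsilon]$. The point masses at these two paths give $\|x^\alpha-x^\beta\|_\infty\ge\varepsilon/16$ and $W=\varepsilon^3$. Hence no single constant in \eqref{eq:goal} serves all pairs of laws.

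Next, fix the source that gives mass $2^{-k}$ to $\gamma^{\varepsilon_k}$, where $\varepsilon_k=4^{-k}$ and $k\ge1$. Its first moment is infinite. Moving only the $k$th atom to $\eta^{\varepsilon_k}$ gives a target with $\|x^\alpha-x^\beta\|_\infty\ge2^{-3k}/16$ and $W\le2^{-7k}$. For this source, no single constant serves all targets.
\end{example}

\subsection{Stability of the first-stage trajectory}

The only quantity we need beyond the Lipschitz moduli is the mean size of $\Psi$ at the source solution. Put
\[
P(t):=\E\|\p(t,\bxi^\alpha,x^\alpha(t))\|,\qquad S:=\int_0^T\ell_\Phi(t)\sqrt{2L_\Y P(t)/m_F}\,dt .
\]

\begin{theorem}\label{thm:main}
Suppose that $\bxi^\alpha$ and $\bxi^\beta$ have continuous paths and satisfy Assumption~\ref{ass}, and that \eqref{eq:H} holds. If $S<\infty$, then
\begin{equation}\label{eq:main}
\|x^\alpha-x^\beta\|_\infty\le C_0\Bigl(\|\x_0^\alpha-\x_0^\beta\|+(1+L_\Y)\|L\|_1W+S\,W^{1/2}\Bigr).
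\end{equation}
In particular:
\begin{itemize}[leftmargin=2.5em]
\item[\textup{(a)}] under \eqref{eq:M}, the bound \eqref{eq:goal} holds with a finite $C_T$ independent of both laws and both initial states;
\item[\textup{(b)}] if $\E\|\bxi^\alpha\|_\infty<\infty$, then, with no condition on $M_\Psi$, the bound \eqref{eq:goal} holds with a finite $C_T$ independent of $\mu^\beta$ and $\x_0^\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $W<\infty$. Fix $t$ and let $\x=x^\alpha(t)$. For $\gamma,\gamma'\in\Lambda$ at distance $d$, condition \eqref{eq:H} gives $h\le L_\Y d$. So $\y$, $\p$ and $G$ are continuous in $\gamma$ by \eqref{eq:y}, and \eqref{eq:G} yields
\[
\|G(t,\gamma,\x)-G(t,\gamma',\x)\|\le(1+L_\Y)L(t)\,d+\ell_\Phi(t)\sqrt{2L_\Y\|\p(t,\gamma,\x)\|/m_F}\;d^{1/2}.
\]
Integrate against a coupling, apply the Cauchy--Schwarz inequality to the last term, and take the infimum over couplings. For a.e.\ $t$, this gives
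\[
\|\bar\Phi^\alpha(t,x^\alpha(t))-\bar\Phi^\beta(t,x^\alpha(t))\|\le(1+L_\Y)L(t)\,W+\ell_\Phi(t)\sqrt{2L_\Y P(t)/m_F}\;W^{1/2}.
\]
Substituting into \eqref{eq:x} proves \eqref{eq:main}.

Part (a) follows because $P\le M_\Psi$. For (b), fix a constant path $\gamma^0$. By \eqref{eq:Lip},
\[
P(t)\le\|\Psi(t,\gamma^0,0,0)\|+m_F\kappa(t)\bigl(\E\|\bxi^\alpha-\gamma^0\|_\infty+\|x^\alpha\|_\infty+M_Y\bigr).
\]
The first term is continuous on $\T$, hence bounded. Since $\kappa\ge1$, we get $\sqrt{P}\le c\,\kappa$ for a constant $c$, and $S<\infty$ by (A4). By definition, $S$ does not involve the target.
\end{proof}

\begin{remark}
Part (a) is \cite[Theorem~6]{CGGW} with the full uniformity that its proof provides. If $C_T$ is allowed to depend on both systems, then \eqref{eq:goal} needs neither \eqref{eq:M} nor a moment condition. Indeed, there is then something to prove only when the right side vanishes. In that case the laws and initial states agree, so $x^\alpha=x^\beta$ by uniqueness. Part (b) goes beyond \cite{CGGW}. It covers, for instance, $F=\y-\x$ on $\X=\R^n$ with $R=0$, where $M_\Psi\equiv\infty$. By Example~\ref{ex}, the conclusions of (a) and (b) can fail if their respective conditions are omitted.
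\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the analysis of the history-dependent DSVI reduces to two residual estimates, \eqref{eq:y} for the response and \eqref{eq:x} for the state. The iterations used to solve the two stages give well-posedness, and the strong law of large numbers then gives SAA convergence. For continuous paths and Hausdorff--Lipschitz feasible sets, one integration against a coupling gives transfer stability. The constant is uniform under \eqref{eq:M}, and it is independent of the target when the source law has a finite first moment.

\end{document}
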